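# On the Optimality of ERM in Domain Generalisation for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learning algorithm can improve on Empirical Risk Minimisation (ERM) in the three Domain Generalisation (DG) settings of Gouk, Bohdal, Li and Hospedales. Under covariate shift, we characterise the minimax excess risk up to universal constants for every class of binary classifiers and all sample sizes, and show that ERM attains it. The governing quantity is a Rademacher complexity tilted by a labelling function. It can be much smaller than the ordinary Rademacher complexity, so the earlier lower bound fails for some classes. The characterisation extends to domains within a given total variation distance. Other restrictions behave differently. If a normalised integral probability metric between domains is at most $\sigma$, the largest possible improvement over ERM is a factor of order $1/\sigma$. If density ratios are at most $\rho$, it is a factor of order $\rho$. We also give explicit rates for a family of classes that includes linear classifiers and neural networks.

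## 1 Introduction

In Domain Generalisation, a model is trained on data from several domains and evaluated on new ones. The simplest approach is to pool the data and run ERM, and specialised methods have struggled to beat it in controlled comparisons (Gulrajani and Lopez-Paz, 2021).

Gouk et al. (2022) proposed a minimax explanation. With $n$ training domains and $m$ examples from each, they bound the excess risk of ERM by a sum of Rademacher complexities, and state a minimax lower bound given by a difference of such complexities. For typical classes both scale as $1/\sqrt{mn}+1/\sqrt n$ under covariate shift. They conclude that ERM cannot be substantially outperformed, and argue likewise when domains have bounded distances or bounded density ratios.

This comparison leaves three things unsettled. Agreement of typical rates does not bound the ratio of the two risks for a given class. The lower bound uses domains that assign conflicting labels to one point, which covariate shift forbids. Finally, in the two restricted settings, the upper and lower bounds depend differently on the strength of the restriction.

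We compare ERM with the best algorithm separately for each hypothesis class. Our contributions are as follows:

- We characterise the minimax excess risk under covariate shift for every class and all $m,n$, and prove that ERM is optimal up to a universal constant. The same holds for every bound on the total variation distance between domains.
- We show that ERM is within a factor $O(1/\sigma)$ of optimal under a general normalised distance bound, and within $O(\rho)$ under a density ratio bound. Both factors are attained for every $n$, so ERM can be beaten by arbitrarily large factors in these settings.
- For standard classes of VC dimension $d$, we find the sharp rate under bounded density ratios. The effective dimension for generalising across domains is $\min\{d,(\rho-1)^2/\rho\}$.

## 2 Related Work

The model of randomly drawn domains is due to Blanchard et al. (2011), and the closest work to ours is Gouk et al. (2022). Dwork et al. (2025) characterise, up to logarithms, the number of domains needed for a different goal, namely keeping the error below a threshold on most domains. Zhu et al. (2025) show that domain information helps when the conditional label distribution varies. We study average risk with a shared conditional distribution.

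In agnostic i.i.d. classification, ERM is minimax optimal, asymptotically even in the leading constant (Kontorovich and Pinelis, 2019). The lower bounds there rely on label noise. In our setting label noise averages out as $m$ grows, which links the problem to agnostic learning with deterministic labels (Ben-David and Urner, 2014; Bousquet and Zhivotovskiy, 2021; Ben-David et al., 2026). That literature shows that the VC dimension does not determine the rate, and that predicting outside the class can help. Like Gouk et al., we consider algorithms that select a model from the class. We borrow set-shattering, and the use of random labellings to imitate noise, from Ben-David and Urner.

Several of our tools have precedents. Our complexity is a relative of the offset Rademacher complexity of Liang et al. (2015). Abernethy et al. (2009) express online regret as a gap in Jensen's inequality, and we work with similar gaps. Lemma 1 uses the extrapolation inequality behind the SPO+ loss of Elmachtoub and Grigas (2022). Shalev-Shwartz et al. (2010) proved that learnability forces the minimal empirical risk to converge to the optimal risk, with a loss in the rate. Theorem 3 is a version in expectation that loses only a constant, and its prior uses the Bayesian bootstrap weights of Rubin (1981). Yang and Yuan (2026) study the limits of ERM in linear stochastic optimisation through local minimax risk, whereas our risks are global.

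## 3 Domain Generalisation

**Learning from one distribution.** Let $X$ be a standard Borel space with at least two points. Let $\mathcal F$ be a nonempty class of functions $X\to\{-1,1\}$ with VC dimension $d\le\infty$, and let $L_P(f)$ be the zero–one risk under $P$. We make the usual measurability assumptions. Throughout, $s_i$ are independent uniform signs, $c$ and $C$ are positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. Put

$$\hat{\mathcal R}_{S_N}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^Ns_if(x_i),\qquad r(N)=\min\{1,\sqrt{d/N}\}.$$

**Theorem 1** (classical; see Anthony and Bartlett, 1999, and Boucheron et al., 2005). *Every sample $S_N$ satisfies $\hat{\mathcal R}_{S_N}(\mathcal F)\le Cr(N)$. For every algorithm given $N$ i.i.d. examples, some distribution makes its expected excess risk at least $c\,r(N)$.*

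**Learning from several domains.** An environment $E$ is a distribution over domains. The learner receives $m$ independent examples from each of $n$ domains drawn independently from $E$, grouped by domain. It is judged by $L_E(f)=\mathbb E_{P\sim E}L_P(f)$. We consider three settings.

- In $\mathcal E_{CS}$, all domains of an environment share one function $\eta(x)=\mathbb E[y\mid x]$.
- In $\mathcal E_{\mathcal G,\sigma}$, where $0<\sigma\le1$, any two domains also satisfy $d_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_Qg|\le\sigma$.
- In $\mathcal E_\rho$, where $\rho\ge1$, covariate shift holds and any two domains satisfy $P\le\rho Q$.

The distance $d_{\mathcal G}$ is an integral probability metric (IPM). When $\mathcal G$ consists of all $[0,1]$-valued functions it is the total variation distance, and we write $\mathcal E_{TV,\sigma}$. Thus $\mathcal E_{TV,1}=\mathcal E_{CS}$.

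Let $\hat f$ be an empirical risk minimiser on the pooled sample $S_{mn}$. We compare

$$U(\mathcal E)=\sup_{E\in\mathcal E}\Big\{\mathbb EL_E(\hat f)-\inf_{\mathcal F}L_E\Big\},\qquad M(\mathcal E)=\inf_A\sup_{E\in\mathcal E}\Big\{\mathbb EL_E(A(S_{mn}))-\inf_{\mathcal F}L_E\Big\}.$$

The infimum is over possibly randomised algorithms with values in $\mathcal F$. Both quantities depend on $\mathcal F,m,n$, and $M\le U$. All our results hold however ERM breaks ties. Every setting contains the environments with a single domain, so Theorem 1 gives

$$M(\mathcal E)\ge c\,r(mn).\tag{1}$$

For explicit rates, we call $\mathcal F$ *rich* if $1\le d<\infty$ and it set-shatters $d$ disjoint infinite sets. This means that every assignment of signs to the sets is realised by some $f\in\mathcal F$ that is constant on each. Affine classifiers on $\mathbb R^p$ are rich. So are networks on $\mathbb R^p$ of finite VC dimension with continuous activations and an output bias. In both cases one shatters $d$ points with nonzero outputs and takes small neighbourhoods of them.

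## 4 How Far Is ERM from the Best Algorithm?

### 4.1 The Covariate Shift Setting

Define the *tilted complexity*

$$\mathcal T_n(\mathcal F)=\sup\left\{\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^k\big(h(x_i)+16s_i\big)f(x_i)-\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^kh(x_i)f(x_i)\right\}.$$

The outer supremum is over $k\le n$, points $x_1,\dots,x_k$ that may repeat, and labellings $h:X\to\{-1,1\}$ that need not lie in $\mathcal F$. It measures how much noise the class can fit while also being rewarded for agreeing with $h$.

#### 4.1.1 The Excess Risk of ERM

**Theorem 2.** *For every $\mathcal F$, $m$ and $n$,*

$$U(\mathcal E_{CS})\le Cr(mn)+\tfrac13\mathcal T_n(\mathcal F).$$

See Appendix B for the proof.

**Discussion.** Since $\mathcal T_n\le16\sup_{S_n}\hat{\mathcal R}_{S_n}$, this recovers the worst-case rate in Theorem 3 of Gouk et al. It can be smaller, because a point repeated $k$ times carries a tilt of size $k$ but noise only of order $\sqrt k$.

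#### 4.1.2 A Matching Lower Bound

Our main tool says that the optimism of the best training risk is a lower bound for every algorithm.

**Theorem 3.** *Let $\mathcal E$ be any of the settings above, let $E\in\mathcal E$, and draw $N\ge2$ domains $P_j$ independently from $E$. Then*

$$\inf_{f\in\mathcal F}L_E(f)-\mathbb E\inf_{f\in\mathcal F}\frac1N\sum_{j=1}^NL_{P_j}(f)\le C\Big(1+\frac nN\Big)^6M(\mathcal E).$$

*The bound also holds when the terms $L_{P_j}$ are multiplied by independent standard exponential variables.*

Appendix C contains the proof. It leads to our main result.

**Theorem 4.** *For every $\mathcal F$, $m$ and $n$,*

$$M(\mathcal E_{CS})\asymp U(\mathcal E_{CS})\asymp r(mn)+\mathcal T_n(\mathcal F).$$

**Corollary 1.** *Every sample of $k\le n$ distinct points satisfies $\mathcal T_n(\mathcal F)\ge15(k/n)\hat{\mathcal R}_{S_k}(\mathcal F)$. If $\mathcal F$ is rich, then $\mathcal T_n(\mathcal F)\asymp r(n)$. If $|X|=d<\infty$ and $\mathcal F$ contains all functions on $X$, then $\mathcal T_n(\mathcal F)\asymp\min\{1,d/n\}$.*

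These are proved in Appendices D and E.

**Discussion.** No choice of class or sample sizes allows more than a constant-factor improvement over ERM. The corollary also gives a Rademacher lower bound with no subtracted term, provided the points are distinct.

That proviso is necessary. Theorem 4 of Gouk et al. asserts

$$M(\mathcal E_{CS})\ge\tfrac12(R_{2mn}+R_{2n})-\tfrac14(R_{mn}+R_n),\qquad R_N=\sup_{S_N}\hat{\mathcal R}_{S_N}(\mathcal F).$$

For the class of all functions on $d$ points, $R_N\sim\sqrt{2d/(\pi N)}$. With $d$ fixed and $m=n\to\infty$, the asserted bound has order $n^{-1/2}$, whereas the minimax risk has order $n^{-1}$. The cause is that their Lemma 1 concerns unrestricted environments. Under covariate shift, point-mass domains can reproduce only noiseless i.i.d. problems. Corollary 1 confirms their rate for rich classes, and our Theorem 4 establishes their conclusion about ERM for all classes.

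### 4.2 The Bounded Integral Probability Metric Setting

For total variation, the complexity must allow for a component common to all domains. Define

$$\mathcal T_{n,\sigma}(\mathcal F)=\sup\left\{\mathbb E\sup_{f\in\mathcal F}\Big[\int f\,dw+\frac{16\sigma}n\sum_{i=1}^ks_if(x_i)\Big]-\sup_{f\in\mathcal F}\int f\,dw\right\},$$

where

$$w=h\nu+\frac\sigma n\sum_{i=1}^kh(x_i)\delta_{x_i}.\tag{2}$$

The supremum is over $k,x_i,h$ as before and nonnegative measures $\nu$ of mass at most $1-\sigma$. We have $\mathcal T_{n,1}=\mathcal T_n$. Taking $\nu=0$ for the first inequality below, and splitting the supremum for the second, gives

$$\sigma\mathcal T_n\le\mathcal T_{n,\sigma}\le C\sigma r(n).\tag{3}$$

**Theorem 5.** *For every $\mathcal F$, $m$, $n$ and $\sigma$,*

$$M(\mathcal E_{TV,\sigma})\asymp U(\mathcal E_{TV,\sigma})\asymp r(mn)+\mathcal T_{n,\sigma}(\mathcal F).$$

The two bounds are proved in Appendices B and D. For rich classes, (3) and Corollary 1 give the rate $r(mn)+\sigma r(n)$.

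**Theorem 6.** *Suppose $d_{\mathcal G}$ takes values in $[0,1]$.*

1. *For every $\mathcal F$, $m$, $n$ and $\sigma$, we have $U(\mathcal E_{\mathcal G,\sigma})\le(C/\sigma)M(\mathcal E_{\mathcal G,\sigma})$.*
2. *For every $n$ and $\sigma$, there are a finite $X$, a class $\mathcal F$ and such a $\mathcal G$ for which*
$$\liminf_{m\to\infty}U(\mathcal E_{\mathcal G,\sigma})\ge\tfrac3{16},\qquad\limsup_{m\to\infty}M(\mathcal E_{\mathcal G,\sigma})\le\tfrac98\sigma.$$
3. *If $\mathcal F$ is rich and $\mathcal G$ contains its zero–one loss functions, then*
$$c\big(r(mn)+\sigma r(n)\big)\le M(\mathcal E_{\mathcal G,\sigma})\le U(\mathcal E_{\mathcal G,\sigma})\le C\Big(r(mn)+\sigma\min\Big\{1,\sqrt{d\log(e/\sigma)/n}\Big\}\Big).$$

See Appendix F for the proof.

**Discussion.** The choice of metric matters. The normalisation $d_{\mathcal G}\le1$ is the hypothesis of the lower bound of Gouk et al., and under it alone the largest improvement over ERM has order $1/\sigma$. Our example uses a metric that constrains only the negative examples. Their upper bound also requires $\mathcal G$ to contain the loss functions. In that case, for rich classes, part 3 improves their cross-domain term $\min\{\sigma,r(n)\}$ to within a factor $O(\sqrt{\log(e/\sigma)})$ of optimal.

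### 4.3 The Bounded Density Ratio Setting

**Theorem 7.** *For every $\mathcal F$, $m$, $n$ and $\rho$,*

$$U(\mathcal E_\rho)\le C\rho\,M(\mathcal E_\rho).$$

*Conversely, for every $n$ and $\rho\ge3$, some finite class satisfies*

$$\liminf_{m\to\infty}\frac{U(\mathcal E_\rho)}{M(\mathcal E_\rho)}\ge\frac{\rho-3}5.$$

**Theorem 8.** *Let $\mathcal F$ be rich and put $\chi=(\rho-1)^2/\rho$. For all $m$, $n$ and $\rho$,*

$$M(\mathcal E_\rho)\asymp U(\mathcal E_\rho)\asymp r(mn)+\min\left\{1,\sqrt{\frac{\min\{d,\chi\}}n}\right\}.$$

These are proved in Appendices G and H.

**Discussion.** The largest improvement over ERM has order $\rho$. In the example attaining it, every model must err somewhere, and ERM errs at a point that happened to be rare in the training domains.

For rich classes, ERM is optimal uniformly in $\rho$. Gouk et al. obtain a $1/\sqrt{mn}$ rate when the training error is small. Without that assumption, Theorem 8 shows that a $1/\sqrt n$ term is unavoidable whenever $\rho>1$. However, its coefficient stops growing with the size of the class once $d$ exceeds $\chi$.

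## 5 Conclusion

Under covariate shift, with or without a total variation constraint, ERM is minimax optimal up to a universal constant for every binary class. Under general normalised IPM and density ratio constraints, it can be beaten by factors of order $1/\sigma$ and $\rho$, and by no more. Our constants are large, so the results do not exclude constant-factor gains of practical value. We have not determined the largest improvement for arbitrary classes when the IPM is both normalised and required to contain the loss functions.

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- S. Ben-David, S. Hanneke, F. Mansouri and A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.
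- S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. *COLT*, 2014.
- G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*, 2011.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- C. Dwork, L. Hu and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
- A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.
- H. Gouk, O. Bohdal, D. Li and T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563, 2022.
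- I. Gulrajani and D. Lopez-Paz. In search of lost domain generalization. *ICLR*, 2021.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
- A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 2019.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
- Y. Zhu, N. Deng, N. Shi, A. Gangrade and C. Scott. Domain generalization under posterior drift. arXiv:2510.04441, 2025.

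## A Preliminaries

For a finite signed measure $w$ on $X$, write $wf=\int f\,dw$, $\|w\|=|w|(X)$ and $\psi(w)=\sup_{f\in\mathcal F}wf$. The function $\psi$ is subadditive and positively homogeneous.

A domain $P$ with marginal $\mu$ defines $\theta_P=\eta\mu$, and $L_P(f)=(1-\theta_Pf)/2$. For an environment, write $\bar P,\bar\mu,\bar\theta$ for the means and $\mu_j,\theta_j$ for the values at $P_j$. The excess risk of $f$ is $(\psi(\bar\theta)-\bar\theta f)/2$.

For a random signed measure $Z$ with mean zero, put

$$D(w;Z)=\mathbb E\psi(w+Z)-\psi(w)\ge0.$$

We use the following elementary facts.

- **(D1)** $D(w;Z+Z')\le D(w;Z)+\mathbb E\psi(Z')$, and $D(tw;tZ)=tD(w;Z)$ for $t\ge0$.
- **(D2)** $D$ is convex in $Z$, so $D(w;tZ)\le tD(w;Z)$ for $t\in[0,1]$. By Jensen's inequality, replacing $Z$ with a conditional expectation cannot increase $D$.
- **(D3)** If $Z'$ has mean zero given variables that determine $Z$, then $D(w;Z+Z')=D(w;Z)+\mathbb ED(w+Z;Z')$, with the last $D$ computed conditionally.
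- **(D4)** For independent $V_j$, we have $D(w;\pm\sum_j(V_j-\mathbb EV_j))\le D(w;2\sum_js_jV_j)$. This is the usual symmetrisation: introduce independent copies, insert signs and use convexity.

Let $\lambda_j$ be independent standard exponential variables, and set

$$J_N(E)=\mathbb E\psi\Big(\frac1N\sum_{j=1}^N\theta_j\Big)-\psi(\bar\theta),\qquad\Delta_N(E)=\mathbb E\psi\Big(\frac1N\sum_{j=1}^N\lambda_j\theta_j\Big)-\psi(\bar\theta).$$

By (D2), $0\le J_N\le\Delta_N$. The two quantities bounded in Theorem 3 are $J_N/2$ and $\Delta_N/2$.

**Lemma 1.** *Let $Z=\frac1n\sum_{j\le n}(\theta_j-\bar\theta)$ and $0<\epsilon\le1$. The expected excess risk of ERM is at most*

$$\frac1{2\epsilon}D\big(\bar\theta;(1+\epsilon)Z\big)+\frac C\epsilon r(mn).$$

*In particular, it is at most $\mathbb E\psi(Z)+Cr(mn)$.*

*Proof.* ERM maximises $\hat\theta f$, where $\hat\theta=\frac1{mn}\sum_{(x,y)\in S_{mn}}y\delta_x$. Write $\hat\theta=\bar\theta+Z+Z'$. The examples are independent given the domains, so symmetrisation and Theorem 1 give $\mathbb E\psi(Z')\le Cr(mn)$. Also

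$$\epsilon\bar\theta\hat f=(1+\epsilon)\hat\theta\hat f-\big(\bar\theta+(1+\epsilon)(Z+Z')\big)\hat f\ge(1+\epsilon)\psi(\hat\theta)-\psi\big(\bar\theta+(1+\epsilon)(Z+Z')\big).$$

Since $\mathbb E\psi(\hat\theta)\ge\psi(\bar\theta)$, it follows that

$$\epsilon\big(\psi(\bar\theta)-\mathbb E\bar\theta\hat f\big)\le D\big(\bar\theta;(1+\epsilon)(Z+Z')\big).$$

Now apply (D1). For the last claim take $\epsilon=1$. ∎

## B Proof of Theorem 2 and the Upper Bound in Theorem 5

Let $E\in\mathcal E_{TV,\sigma}$. By Lemma 1, it suffices to show that $D(\bar\theta;2Z)\le\frac23\mathcal T_{n,\sigma}$. When sampling from a measure of mass less than one, we return no point with the remaining probability and read the corresponding term as zero.

We have $\|\theta_j-\bar\theta\|\le2\sigma$. Given $P_j$, sample $x_j$ from $|\theta_j-\bar\theta|/(2\sigma)$, and let $\tau_j$ be the sign of $\theta_j-\bar\theta$ at $x_j$. Then $\theta_j-\bar\theta=2\sigma\mathbb E[\tau_j\delta_{x_j}\mid P_j]$. Apply (D4) and (D2), and absorb $\tau_j$ into $s_j$, to obtain

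$$D(\bar\theta;2Z)\le D(\bar\theta;8Y),\qquad Y=\frac\sigma n\sum_js_j\delta_{x_j}.$$

The $x_j$ are i.i.d. from $\pi=\mathbb E|\theta_1-\bar\theta|/(2\sigma)$. Covariate shift gives $\mathbb E|\theta_1|=|\eta|\bar\mu=|\bar\theta|$, and hence $\sigma\pi\le|\bar\theta|$.

Increase $\pi$ along the segment towards $|\bar\theta|/\sigma$ until it has mass one or reaches the endpoint. This adds terms with independent signs to $Y$, so it cannot decrease $D(\bar\theta;8Y)$. In either case, $\nu=|\bar\theta|-\sigma\pi$ is now nonnegative with mass at most $1-\sigma$.

Let $h=\operatorname{sign}\eta$, with value $1$ at zero, and put $V=\frac\sigma n\sum_j(h(x_j)\delta_{x_j}-h\pi)$. Then $\bar\theta+V$ has the form (2). By (D2) and (D3),

$$D(\bar\theta;8Y)\le\tfrac12D(\bar\theta;V+16Y)+\tfrac12D(\bar\theta;-V)\le\tfrac12\mathcal T_{n,\sigma}+\tfrac12D(\bar\theta;V)+\tfrac12D(\bar\theta;-V).$$

By (D4) and (D2), $D(\bar\theta;\pm V)\le D(\bar\theta;2Y)\le\frac14D(\bar\theta;8Y)$. Rearranging gives $D(\bar\theta;8Y)\le\frac23\mathcal T_{n,\sigma}$. Theorem 2 is the case $\sigma=1$. ∎

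## C Proof of Theorem 3

Write $\Delta=\Delta_N(E)$ and $q=1+n/N$.

**The prior.** Draw $P_1,\dots,P_N$ from $E$, and give $P_j$ weight $W_j=\lambda_j/\sum_i\lambda_i$. The resulting random environment lies in $\mathcal E$ and has mean signed measure $\tilde\theta=\sum_jW_j\theta_j$. The vector $W$ is uniform on the simplex and independent of $\sum_i\lambda_i$. Homogeneity therefore gives $\mathbb E\psi(\tilde\theta)=\psi(\bar\theta)+\Delta$.

Sample indices independently from $W$. Let $\mathcal H_t$ reveal the first $t$ indices and the corresponding distributions, and define

$$b(t)=\mathbb E\psi(\tilde\theta)-\mathbb E\psi\big(\mathbb E[\tilde\theta\mid\mathcal H_t]\big).$$

By Jensen's inequality, $b$ is nonnegative and nonincreasing, with $b(0)=\Delta$. The training data can be simulated from $\mathcal H_n$, and the Bayes excess risk given $\mathcal H_n$ is $b(n)/2$. Hence $2M(\mathcal E)\ge b(n)$.

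Let $K_j$ count the occurrences of index $j$. Put $\theta_j^\circ=\theta_j$ if $K_j\ge1$, and $\theta_j^\circ=\bar\theta$ otherwise. By Dirichlet conjugacy, the count vector is uniform on the nonnegative integer vectors with sum $t$, and

$$\mathbb E[\tilde\theta\mid\mathcal H_t]=\frac1{N+t}\sum_j(1+K_j)\theta_j^\circ.$$

**Independent counts.** Fix $0<u\le1/2$. Now take the $K_j$ independent, and independent of the domains, with $\Pr(K_j=k)=u(1-u)^k$. Given their sum $T$, they again have the uniform law above. Since $\mathbb Eu(1+K_j)=1$,

$$\mathbb E\Big[\frac{u(N+T)}Nb(T)\Big]=\psi(\bar\theta)+\Delta-\mathbb E\psi\Big(\frac1N\sum_ju(1+K_j)\theta_j^\circ\Big).\tag{4}$$

**A coupling.** Put $a=-\log(1-u)$ and $\kappa=(1+u)/(1+a)$. Since $u+u^2/2\le a\le1$, we have $1-\kappa\ge u^2/4$.

For a standard exponential $\lambda$, the variable $G=\lfloor\lambda/a\rfloor$ has the geometric law above, and $\lambda-aG$ is independent of $G$. Thus

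$$\mathbb E[\lambda\mid G]=1+a(G+1-1/u),\qquad\mathbb E[\lambda\mid G\ge1]=1+a.$$

Let $p=\frac{u(1+a)}{a(1+u)}\le1$. If $G=0$, set $K=0$. Otherwise set $K=G$ with probability $p$, and with probability $1-p$ draw $K$ afresh from the law of $G$ given $G\ge1$. Then $K$ has the same law as $G$. For $k\ge1$,

$$\mathbb E[\lambda\mid K=k]=1+a+pa(k-1/u)=u(1+k)/\kappa.$$

Consequently $\beta(K)=u(1+K)-\kappa\mathbb E[\lambda\mid K]$ vanishes unless $K=0$. Its mean is $1-\kappa>0$, so it is nonnegative.

Use independent copies of this coupling to attach fresh exponentials $\lambda_j$ to the counts in (4). Considering $K_j=0$ and $K_j\ge1$ separately shows that

$$u(1+K_j)\theta_j^\circ=\kappa\,\mathbb E[\lambda_j\theta_j\mid K_j,\theta_j^\circ]+\beta(K_j)\bar\theta.$$

By subadditivity, homogeneity and Jensen's inequality, the last expectation in (4) is at most $\kappa(\psi(\bar\theta)+\Delta)+(1-\kappa)\psi(\bar\theta)$. So (4) is at least $u^2\Delta/4$.

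**Returning to $n$ domains.** Splitting according to whether $T\ge n$, the left side of (4) is at most $b(n)+uq\Pr(T<n)\Delta$. Choose $u=1/(8e^2q^3)$. Each count vector has probability at most $u^N$, and $N\ge2$, so

$$\Pr(T<n)\le\binom{N+n}Nu^N\le(equ)^N\le(equ)^2.$$

Hence $uq\Pr(T<n)\le u^2/8$. We conclude that $2M(\mathcal E)\ge b(n)\ge u^2\Delta/8$, that is, $\Delta\le Cq^6M(\mathcal E)$. ∎

## D Proof of Theorem 4 and the Lower Bound in Theorem 5

Write $M=M(\mathcal E_{TV,\sigma})$. By (1), it remains to prove $\mathcal T_{n,\sigma}\le CM$. Lemma 2 handles points that occur few times, and Lemma 3 handles points with a strong tilt.

For a finite set $S$ and $a\in[0,\infty)^S$, let $\phi(a)=\mathbb E_s\psi(\sum_{x\in S}s_xa_x\delta_x)$. This function is convex and positively homogeneous. It is nondecreasing in each coordinate, because its extension to $\mathbb R^S$ is convex and even in that coordinate.

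**Lemma 2.** *Suppose $|S|\le n$ and $S$ omits some $x_0\in X$. If $\lambda$ has independent standard exponential coordinates, then $\frac\sigma n\phi(\mathbf1)\le\frac\sigma n\mathbb E\phi(\lambda)\le CM$.*

*Proof.* The first inequality is Jensen's. For the second, put $N=2n$ and $p=1/(4n)$. Choose random labels $\eta(x)=s_x$ on $S$, and set $\eta(x_0)=0$. A domain has marginal $(1-\sigma)\delta_{x_0}+\sigma\delta_z$, where $z$ equals each $x\in S$ with probability $p$ and otherwise equals $x_0$. For every choice of labels, this environment lies in $\mathcal E_{TV,\sigma}$ and has $\bar\theta=\sigma p\sum_xs_x\delta_x$.

Let $I$ be the set of points of $S$ appearing in $N$ draws of $z$. Even if a learner is told these draws and all labels on $I$, the other labels have conditional mean zero. Therefore

$$2M\ge\sigma p\big(\phi(\mathbf1)-\mathbb E\phi(\mathbf1_I)\big).$$

Next apply Theorem 3 to $\Delta_N$ for each labelling, and average over labellings. Each point of $I$ receives at least one exponential weight, and $1/N=2p$. By monotonicity,

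$$CM\ge\sigma p\big(2\mathbb E\phi(\lambda\mathbf1_I)-\phi(\mathbf1)\big).$$

Adding the two bounds and using $\mathbb E\phi(\mathbf1_I)\le\mathbb E\phi(\lambda\mathbf1_I)$ gives $CM\ge\sigma p\,\mathbb E\phi(\lambda\mathbf1_I)$. Each point lies in $I$ with probability at least $1-e^{-1/2}>1/3$. Jensen's inequality over $I$ gives $\mathbb E\phi(\lambda\mathbf1_I)\ge\frac13\mathbb E\phi(\lambda)$, which completes the proof. ∎

**Lemma 3.** *Let $N\ge2$, $k\le N$ and $0<a\le\sigma/2$. Suppose $x_1,\dots,x_k$ all differ from some $x_0$, and that $\|w\|\le1$ and $|w|\ge\frac aN\sum_j\delta_{x_j}$. Then*

$$D\Big(w;\frac a{8N}\sum_{j\le k}s_j\delta_{x_j}\Big)\le C(1+n/N)^6M.$$

*Proof.* Let $\bar P$ have marginal $\mu=|w|+(1-\|w\|)\delta_{x_0}$ and $\eta=dw/d\mu$. Then $\theta_{\bar P}=w$ and $y_j=\eta(x_j)\in\{-1,1\}$. Put $Q_j=\delta_{(x_j,y_j)}$ for $j\le k$ and $Q_j=\bar P$ for $k<j\le N$. Their average $\bar Q$ satisfies $a\bar Q\le(1+a)\bar P$. Since $a\le1/2$, the measure

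$$R=(1-a/2)\bar P-(a/2)\bar Q$$

is nonnegative, and it has mass $1-a$.

Let $E$ choose a uniform index $j$ and a uniform sign, and return $P_j^+=R+aQ_j$ or $P_j^-=R+a\bar P$ accordingly. These domains share $\eta$, are within total variation distance $a$, and have mean $\bar P$.

Generate $N$ independent draws from $E$ by using the sign $s_j$ at the first occurrence of index $j$ and fresh signs at later occurrences. Each index occurs with probability $p=1-(1-1/N)^N\ge1/2$. Given $s$, the average of the $N$ signed measures has mean

$$w+\frac{pa}{2N}\sum_{j\le k}s_j(y_j\delta_{x_j}-w).$$

By (D2), the measure $V=\frac a{4N}\sum_{j\le k}s_j(y_j\delta_{x_j}-w)$ satisfies $D(w;V)\le J_N(E)$.

The variable $\tau=\frac a{4N}\sum_{j\le k}s_j$ is centred and exceeds $-1$, so $D(w;\tau w)=0$ by homogeneity. Convexity gives $D(w;(V+\tau w)/2)\le J_N(E)/2$. Absorb $y_j$ into $s_j$ and apply Theorem 3. ∎

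We now bound $\mathcal T_{n,\sigma}$. Fix $w,h,x_1,\dots,x_k$ as in (2), so that $\|w\|\le1$. Divide the indices into two groups according to whether $x_i=x_1$. Each group omits a point of $X$. By convexity, it suffices to prove for each group $\mathcal I$ that

$$D\Big(w;\frac{32\sigma}n\sum_{i\in\mathcal I}s_i\delta_{x_i}\Big)\le CM.\tag{5}$$

Let $S$ be the set of points in the group and $k_x$ their multiplicities. By (2), $h(x)w(\{x\})\ge\sigma k_x/n$.

**Small multiplicities.** By (D1), monotonicity of $\phi$ and Lemma 2, deleting the noise terms at points with $k_x<1024$ reduces the left side of (5) by at most $\frac{32\cdot1024\,\sigma}n\phi(\mathbf1)\le CM$. We may therefore assume that every $k_x\ge1024$. If any point remains, then $n\ge1024$.

**Blocks.** Spread the copies of each point as evenly as possible over $1024$ blocks. Each block has at most $k_x/512$ copies of $x$, and hence at most $N=\lfloor n/512\rfloor$ indices. Note that $N\ge2$ and $n/N\le1024$.

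Let $Z_l$ be the part of the noise in (5) that comes from block $l$, and put $w_l=w+Z_1+\dots+Z_{l-1}$. Then $\|w_l\|\le33$. By (D3), it suffices to show $\mathbb ED(w_l;Z_l)\le CM$ for each $l$.

Call $x$ *depleted* if $h(x)w_l(\{x\})<\sigma k_x/(2n)$. Write $Z_l=Z_l'+Z_l''$, where $Z_l'$ is the part on depleted points. By (D1),

$$\mathbb ED(w_l;Z_l)\le\mathbb E\psi(Z_l')+\mathbb ED(w_l;Z_l'').$$

**Depleted points.** Depletion requires a sum of at most $k_x$ independent signs to fall below $-k_x/64$. By Hoeffding's inequality, this has probability at most $e^{-k_x/8192}$. The variables $k_x\mathbf1\{x\text{ depleted}\}$ are independent across $x$, and each is therefore stochastically dominated by $8192\lambda_x$.

Given the earlier blocks, the sums of signs in block $l$ at different points are independent, symmetric and bounded by $k_x$. Monotonicity and Lemma 2 give

$$\mathbb E\psi(Z_l')\le\frac{32\cdot8192\,\sigma}n\mathbb E\phi(\lambda)\le CM.$$

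**Other points.** Condition on the earlier blocks and set $a=256\sigma N/n\le\sigma/2$. Then $a/(8N)=32\sigma/n$, and every point that is not depleted satisfies

$$\frac aN\cdot\frac{k_x}{512}=\frac{\sigma k_x}{2n}\le|w_l|(\{x\}).$$

Lemma 3 therefore applies to $w_l/33$ with parameter $a/33$. By homogeneity, $D(w_l;Z_l'')\le CM$.

This proves (5). Together with Appendix B it gives Theorem 5, and $\sigma=1$ gives Theorem 4. ∎

## E Proof of Corollary 1

On distinct points, the values $h(x_i)$ may be chosen as independent uniform signs. Average the expression defining $\mathcal T_n$ over these choices. By Jensen's inequality the first term is at least $16(k/n)\hat{\mathcal R}_{S_k}$, and the second equals $(k/n)\hat{\mathcal R}_{S_k}$. This proves the first claim.

For a rich class, spread $n$ distinct points as evenly as possible over the $d$ sets, with $n_i$ points in set $i$. Khintchine's inequality gives $\hat{\mathcal R}_{S_n}\ge\frac1n\sum_i\sqrt{n_i/2}\ge c\,r(n)$. The upper bound is (3).

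For the class of all functions on $d$ points, $\psi(w)=\|w\|$. Consider a point of multiplicity $k\ge1$ whose signs sum to $\xi$. Since $(t-k)_+\le t^2/(4k)$, its contribution to $n\mathcal T_n$ is

$$\mathbb E|k+16\xi|-k=2\mathbb E(16\xi-k)_+\le128.$$

Together with the first claim, this gives $15\min\{d,n\}\le n\mathcal T_n\le128\min\{d,n\}$. ∎

## F Proof of Theorem 6

**Part 1.** Applying $d_{\mathcal G}\le1$ to point masses shows that each $g\in\mathcal G$ has oscillation at most one. Hence $\mathcal E_{TV,\sigma}\subseteq\mathcal E_{\mathcal G,\sigma}\subseteq\mathcal E_{CS}$. Theorems 2 and 5 and (3) give

$$U(\mathcal E_{\mathcal G,\sigma})\le C\big(r(mn)+\mathcal T_n\big)\le\frac C\sigma M(\mathcal E_{TV,\sigma})\le\frac C\sigma M(\mathcal E_{\mathcal G,\sigma}).$$

**Part 2.** Let $k=\lceil8/\sigma\rceil$ and $X=\{1,\dots,2n\}\times\{0,\dots,k\}$. Let $\mathcal F$ consist of the functions that take the value $-1$ somewhere in each of the $2n$ rows. Let $\mathcal G$ consist of the $[0,1]$-valued functions that vanish when $y=1$.

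Consider the uniform environment on $2n$ domains, with all labels equal to $1$. Domain $i$ puts half its mass on $(i,0)$ and spreads the rest uniformly over the points with nonzero second coordinate. All distances $d_{\mathcal G}$ are zero.

With probability tending to one as $m\to\infty$, every point with nonzero second coordinate is observed. ERM must then predict $-1$ at $(i,0)$ for each of the at least $n$ unsampled domains $i$. Its risk is at least $1/4$, while the optimal risk is at most $1/(2k)\le1/16$.

Now take any environment in $\mathcal E_{\mathcal G,\sigma}$. Let $\hat\theta_1$ be the empirical signed measure of the first domain, and predict $-1$ exactly where $\hat\theta_1(\{x\})<-m^{-1/4}$. By Chebyshev's inequality, with probability at least $1-|X|/\sqrt m$, every coordinate of $\hat\theta_1-\theta_1$ has size at most $m^{-1/4}$.

On this event we predict $-1$ only where $\eta<0$. The excess over the Bayes risk is then $|\bar\theta|(B)$, where $B$ is the set on which $\eta<0$ and we predict $1$. Moreover, $|\theta_1|(B)\le2|X|m^{-1/4}$. The function

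$$g(x,y)=\mathbf1\{x\in B,\ y=-1\}\frac{2|\eta(x)|}{1+|\eta(x)|}$$

belongs to $\mathcal G$ and satisfies $\mathbb E_Pg=|\theta_P|(B)$. Thus $|\bar\theta|(B)\le\sigma+2|X|m^{-1/4}$.

Finally, set the prediction to $-1$ at one uniformly random point in each row. This gives a member of $\mathcal F$ and adds at most $1/(k+1)\le\sigma/8$ to the expected risk.

**Part 3.** The lower bound follows from Theorem 5 and the inclusion in part 1. For the upper bound, Lemma 1 and symmetrisation reduce the problem to the Rademacher average of the vectors

$$v_f=\big((\theta_j-\bar\theta)f\big)_{j\le n}\in[-2\sigma,2\sigma]^n.$$

This average is at most $2\sigma$. For the probability measure $\tilde\mu=\frac1{2n}\sum_j(\mu_j+\bar\mu)$, we also have $\frac1n\|v_f-v_{f'}\|_2^2\le16\tilde\mu(f\ne f')$.

By Haussler (1995), $\mathcal F$ has a cover of size at most $e(d+1)(2e/t)^d$ at disagreement probability $t\le1$, under any distribution. The vectors therefore have log covering number at most $Cd\log(C/\epsilon)$ at root mean square distance $\epsilon$. Dudley's entropy integral (see Boucheron et al., 2005) bounds their Rademacher average by

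$$\frac C{\sqrt n}\int_0^{4\sigma}\sqrt{d\log(C/\epsilon)}\,d\epsilon\le C\sigma\sqrt{\frac{d\log(e/\sigma)}n}.\qquad∎$$

## G Proof of Theorem 7

**Upper bound.** Fix $E\in\mathcal E_\rho$, write $M=M(\mathcal E_\rho)$, and put $\epsilon=1/(2\rho)$. Let $K$ be the set of mixtures of the domains of $E$. Its members also have density ratios at most $\rho$. For $P\in K$, define

$$P'=(1+\epsilon)P-\epsilon\bar P\ge P/2.$$

These distributions share $\eta$ and form a convex set $K'$ containing $\bar P$. Let $E'$ be the law of $P'$ when $P\sim E$. Its mean is $\bar P$, and $J_n(E')=D(\bar\theta;(1+\epsilon)Z)$. By Lemma 1 and (1), it suffices to prove $J_n(E')\le CM$.

For $P,Q,R\in K$ we have $P-Q\le(1-1/\rho)P\le(\rho-1)R$. Consequently,

$$P'-Q'=(1+\epsilon)(P-Q)\le3(\rho-1)R'.\tag{6}$$

An environment on $K'$ therefore lies in $\mathcal E_\rho$ whenever every difference of two of its domains has the form $\beta(P'-Q')$ with $0\le\beta\le1/3$.

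Suppose first that $n\ge9$. Split the $n$ draws from $E'$ into four nearly equal blocks. Each block size $N$ satisfies $\max\{2,n/8\}\le N\le n/3$. By (D3), $J_n(E')$ is a sum of four expected increments. Given the earlier blocks, an increment equals $J_N$ for the environment with domains

$$\frac NnP'+\frac1n\sum_{j\text{ earlier}}P_j'+\frac{\#\{j\text{ later}\}}n\bar P,\qquad P\sim E.$$

This environment lies in $\mathcal E_\rho$ by (6). Theorem 3 bounds each increment by $CM$.

If $n\le8$, use $J_n(E')\le J_1(E')$, which follows from convexity. For $P\sim E$, set $Q_i=\bar P+\frac i6(P'-\bar P)$ and $g_i=\psi(\theta_{Q_i})$ for $0\le i\le6$. Then

$$J_1(E')=\mathbb E[g_6-g_0]=6\mathbb E[g_1-g_0]+\sum_{i=1}^5(6-i)\,\mathbb E[g_{i+1}-2g_i+g_{i-1}].$$

By (D2), $\mathbb E[g_1-g_0]$ is at most $J_2$ for the law of $Q_2$. Each second difference equals $4J_2$ for the uniform environment on $\{Q_{i-1},Q_{i+1}\}$. All these environments lie in $\mathcal E_\rho$ by (6), so Theorem 3 again gives $J_n(E')\le CM$.

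**Lower bound.** Let $V$ be the set of $n$-element subsets of $\{1,\dots,2n\}$. Let $X$ consist of $V$ and $\lceil\rho\rceil|V|$ further points, and put $k=|X|$. Let $\mathcal F$ contain every function except the constant $1$.

Take the uniform environment on $2n$ domains, with all labels equal to $1$. Domain $i$ gives weight $\rho$ to each $v\in V$ containing $i$, weight $1$ to the rest of $V$, and weight $2$ to each point outside $V$. The normalising constant is the same for all domains and is at most $5k/2$. In particular, the environment lies in $\mathcal E_\rho$.

Some $v\in V$ avoids all sampled indices, and so has weight $1$ in every training domain. With probability tending to one as $m\to\infty$, every point is observed and all least frequent points lie in $V$. ERM then errs at one point of $V$, whose mean weight is $(\rho+1)/2$. Erring outside $V$ costs weight $2$. Hence

$$\liminf_{m\to\infty}U(\mathcal E_\rho)\ge\frac{(\rho+1)/2-2}{5k/2}=\frac{\rho-3}{5k}.$$

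For an arbitrary environment in $\mathcal E_\rho$, run ERM over all functions on $X$, using only the first domain. By Theorem 1 and symmetrisation, its expected excess over the Bayes risk on that domain is at most $C\sqrt{k/m}$. This excess is the integral of $|\eta|$ over the wrongly classified set, so it grows by at most a factor $\rho$ under $\bar P$.

Setting the prediction to $-1$ at a uniformly random point gives a member of $\mathcal F$, at an expected cost of at most $1/k$. Thus $M(\mathcal E_\rho)\le1/k+C\rho\sqrt{k/m}$, and the claim follows. ∎

## H Proof of Theorem 8

**Upper bound.** Let $v_j=d\mu_j/d\bar\mu$, so that $\mathbb Ev_j(x)=1$. The density ratio bound implies $(v_1-v_2)^2\le\chi v_1v_2$. Taking expectations gives $\operatorname{Var}v_1(x)\le\chi/2$ for $\bar\mu$-almost every $x$. Therefore

$$\mathbb E\psi(Z)\le\int\mathbb E\Big|\frac1n\sum_jv_j-1\Big|\,d\bar\mu\le\sqrt{\frac\chi{2n}}.$$

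Apply Lemma 1, and combine the result with the bound $U(\mathcal E_\rho)\le Cr(n)$ from Theorem 2 and (3).

**Lower bound.** By (1), only the second term needs proof, and we may assume $\rho>1$. Use $k=\min\{d,\lceil\rho-1\rceil\}$ of the set-shattered sets. In each, choose $t$ disjoint pairs of points, and give the two points of every pair opposite labels at random.

Let $Q$ be uniform on all these labelled points. By Theorem 1, $\mathbb E\psi(\theta_Q)\le Cr(kt)$. Fix a labelling for which $\psi(\theta_Q)\le Cr(kt)$.

Let $Q_{i,\tau}$ be uniform on the chosen points of set $i$ that have label $\tau$. Let $E$ be uniform on the $2k$ domains

$$(1-\gamma)Q+\gamma Q_{i,\tau},\qquad\gamma=\frac{\rho-1}{2k+\rho-1}.$$

Their mean is $Q$, and their density ratios are at most $1+2k\gamma/(1-\gamma)=\rho$.

Draw $N=2n$ domains, and let $\xi_i$ be the sum of the signs $\tau$ among the draws with index $i$. Every function that is constant on each set has $\theta_Qf=0$. Choosing its value on set $i$ to be the sign of $\xi_i$ gives

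$$J_N(E)\ge\frac\gamma N\sum_{i=1}^k\mathbb E|\xi_i|-Cr(kt).$$

With $v=N/k$, we have $\mathbb E\xi_i^2=v$ and $\mathbb E\xi_i^4\le v+3v^2$. Hölder's inequality gives

$$\mathbb E|\xi_i|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\tfrac12\min\{v,\sqrt v\}.$$

Apply Theorem 3 and let $t\to\infty$ to obtain $M(\mathcal E_\rho)\ge c\gamma\min\{1,\sqrt{k/n}\}$.

If $\rho\le2$, then $k=1$ and $\gamma\ge\sqrt\chi/3$. If $\rho>2$, then $k\ge\min\{d,\chi\}$ and $\gamma\ge1/5$. Both cases give the stated bound. ∎
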